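\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Out}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Repart}{\operatorname{Re}}
\newcommand{\eqd}{\stackrel{d}{=}}

\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Positive Wiener--Hopf factors of normal scale mixtures and the convolution order of generalized Gaussian laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be a real standard normal variable and let $T\ge0$ be independent of $Z$. We prove that, whatever the law of $T$, there are independent and identically distributed (i.i.d.) variables $Y,Y'$ with
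\[
\sqrt T\,Z\eqd Y-Y'.
\]
One can take $Y\ge0$ exactly when the characteristic function $\varphi$ of $\sqrt TZ$ satisfies $\int(1+t^2)^{-1}\log\varphi(t)\dd t>-\infty$. In that case the outer, or Wiener--Hopf, factor of $\varphi$ is the Laplace transform of a probability law. The proof moves the roots of a polynomial along a flow that increases all its coefficients. We then study the generalized Gaussian variables $X_p$, with density proportional to $\exp(-|x|^p/2)$. For $p>1$, $p\ne2$, a linear form in i.i.d.\ variables with at least two nonzero coefficients can have the law of $X_p$ if and only if $p<2$ and the form is a multiple of the difference of two variables. For $p,q,c\in(0,\infty)$, the identity $cX_p\eqd X_q+W$ has a solution $W$ independent of $X_q$ if and only if $p=q$ and either $c=1$, or $c>1$ and $p\in(0,1]\cup\{2\}$. This proves a conjecture of Dytso, Bustin, Poor and Shamai.
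\end{abstract}

\end{frontmatter}

\section{Introduction}

For $0<p<\infty$, write $X_p$ for a random variable with the generalized Gaussian density
\[
f_p(x)=\frac{p}{2^{1+1/p}\Gamma(1/p)}\exp\left(-\frac{|x|^p}{2}\right),\qquad x\in\R,
\]
and put $Z=X_2$. A \emph{normal scale mixture} is a variable $\sqrt TZ$ with $T\ge0$ independent of $Z$.

The multiplicative structure of this family is known. \citet{West1987} represented exponential-power laws with $p\le2$ as normal scale mixtures. \citet{Salazar2026}, answering a question of \citet{Dytso2018}, showed that $X_p\eqd VX_q$ for an independent $V>0$ exactly when $p\le q$. This paper is about the additive structure, and about what a scale-mixture representation implies for it.

\citet{Dytso2018} asked when
\begin{equation}
cX_p\eqd X_q+W,\qquad W\text{ independent of }X_q.
\label{eq:additive}
\end{equation}
Such an identity turns one additive-noise channel into a degraded version of another. They showed that $X_p$ is self-decomposable exactly for $p\in(0,1]\cup\{2\}$. For $2<p\le q$ they excluded \eqref{eq:additive} for almost every $c>1$, and conjectured that it fails for every $c>1$. Exceptional scales do occur for the uniform law, which is the limit $p=q=\infty$: there every positive integer $c$ works.

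When $p=q$ and $c>1$, \eqref{eq:additive} asks for an autoregression with marginal law $X_p$. More generally, one may ask when
\begin{equation}
X_p\eqd\sum_ja_j\varepsilon_j,\qquad \varepsilon_j\text{ i.i.d.}
\label{eq:linear}
\end{equation}
For $p>1$, $p\ne2$, we shall see that the complex zeros of the moment generating function rule out every nontrivial form except $\varepsilon_1-\varepsilon_2$. That form does occur for $p<2$, and the reason applies far beyond the generalized Gaussian family. Our main result, Theorem~\ref{thm:main}, is that
\[
\text{\emph{every normal scale mixture on $\R$ is a difference of two i.i.d.\ variables.}}
\]
Moreover, whenever the logarithmic integral of the characteristic function converges, its Wiener--Hopf factor is the transform of a positive measure.

Which symmetric laws are differences of i.i.d.\ variables is a basic question in the arithmetic of distributions. It also matters in economic models that specify only the difference of two noise terms; see \citet{Ewerhart2025} for necessary conditions and \citet{Gushchin2005} for the uniqueness problem. A nonnegative characteristic function is necessary but not sufficient. For instance, no law with support $\{0,\pm1,\pm3\}$ is such a difference. The standard sufficient condition is infinite divisibility, which fails for $\sqrt TZ$ whenever $T$ is bounded and nonconstant \citep{Kelker1971}.

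The closest positivity results known to us all assume more than a scale-mixture representation. The classical Wiener--Hopf factorization treats a L\'evy process at an exponential time; \citet{Rogers1983} and \citet{Kwasnicki2011} describe its factors when the jumps are completely monotone. In prediction theory, \citet{Okabe1986} treats covariances that are completely monotone in $|x|$. Theorem~\ref{thm:main} factorizes Brownian motion at an \emph{arbitrary} independent time. It also gives a nonnegative canonical moving-average kernel for every purely nondeterministic stationary process whose continuous covariance is completely monotone in $x^2$.

The proof rests on a statement about polynomials. If $w$ has nonnegative coefficients, then so does the Fej\'er--Riesz factor of $w(2+2\cos\theta)$. A different positivity theorem for factors of polynomials, which removes one pair of conjugate roots, is due to \citet{Barnard1991}. Our negative results follow the usual method of comparing zeros of entire characteristic functions \citep{Linnik1977}. The location of the zeros goes back to \citet{Polya1923}, and \citet{Senouf1996} gives full expansions for even $p$. What we add is that few zeros remain zeros after a dilation.

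\paragraph{Contents.} Section~\ref{sec:prelim} proves the polynomial factorization and locates the zeros. Section~\ref{sec:theorem} proves the factorization theorem; it uses only Section~\ref{subsec:factors}. Section~\ref{sec:consequences} solves \eqref{eq:linear} for $p>1$, $p\neq2$, solves \eqref{eq:additive} for all parameters, and gives examples. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Symmetrizations and spectral factors}
\label{subsec:factors}

\begin{definition}[Symmetrization]
A random variable $X$ is a symmetrization if $X\eqd Y-Y'$ for some i.i.d.\ $Y,Y'$.
\end{definition}

\begin{lemma}[Weak closure]
\label{lem:closure}
A limit in distribution of real symmetrizations is a symmetrization.
\end{lemma}

\begin{proof}
Let $Y_n-Y_n'$ converge in distribution, and translate $Y_n$ to have median zero. Then $\Prob(|Y_n|>x)\le2\Prob(|Y_n-Y_n'|>x)$, so $(Y_n)$ is tight. Any subsequential limit serves as $Y$.
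\end{proof}

\begin{definition}[Outer factor]
Let $S>0$ be even and measurable, with $\int_\R(1+t^2)^{-1}|\log S(t)|\dd t<\infty$. Its outer factor is
\begin{equation}
\Out[S](z)=\exp\left(\frac1{2\pi}\int_\R\frac{z\log S(t)}{z^2+t^2}\dd t\right),\qquad\Repart z>0.
\label{eq:outer}
\end{equation}
\end{definition}

The function $\Out[S]$ is analytic, and $\log|\Out[S]|$ is the Poisson integral of $\frac12\log S$. Hence $|\Out[S](x+it)|^2\to S(t)$ as $x\downarrow0$ at each continuity point of $S$. We also use the fact that a nonzero bounded analytic function in a half-plane has a convergent logarithmic integral on the boundary. See \citet[Chapter~2]{Dym1976} for both facts.

The next lemma is the source of all the positivity in this paper.

\begin{lemma}[Positive Fej\'er--Riesz factor]
\label{lem:polynomial}
Let $w\ne0$ be a polynomial with nonnegative coefficients. There is a polynomial $g$ with nonnegative coefficients such that
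\begin{equation}
w(2+u+u^{-1})=g(1+u)\,g(1+u^{-1}),\qquad u\in\C\setminus\{0\}.
\label{eq:polynomial}
\end{equation}
If $w(0)>0$, then $g$ can be chosen with $g(1+u)\ne0$ for $|u|\le1$.
\end{lemma}

\begin{proof}
Since $2+u+u^{-1}=(1+u)(1+u^{-1})$, a factor $y^k$ of $w(y)$ can be removed. We may therefore assume that $w(y)=\prod_{j=1}^n(y-y_j)$ and $w(0)>0$. No $y_j$ lies in $[0,\infty)$.

For $0\le s\le1$ consider the equation
\begin{equation}
x^2=y_j(x-s).
\label{eq:quadratic}
\end{equation}
Its discriminant $y_j(y_j-4s)$ never vanishes, so it has a smooth root $x_j(s)$ with $x_j(0)=y_j$. For $s>0$ and $v=x-s$, the equation reads $y_j=2s+v+s^2/v$, and $|v|=s$ would force $y_j\in[0,4s]$. By continuity,
\begin{equation}
|x_j(s)-s|>s,\qquad0\le s\le1.
\label{eq:outside}
\end{equation}
In particular $x_j(s)\notin\{0,2s\}$. Differentiating \eqref{eq:quadratic} and eliminating $y_j$ gives
\begin{equation}
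x_j'(s)=\frac{x_j(s)}{2s-x_j(s)}.
\label{eq:flow}
\end{equation}
Put
\[
g_s(x)=\prod_{j=1}^n\bigl(x-x_j(s)\bigr)=\sum_{k=0}^nb_k(s)x^k .
\]
Conjugate roots stay conjugate, so the $b_k(s)$ are real, and $g_0=w$.

We claim that $b_k(1)\ge0$ for all $k$. Since $x_j(1)$ depends continuously on $y_j$, it is enough to prove this when all $b_k(0)$ are strictly positive. Write $a=2s$. From \eqref{eq:flow} and the identity
\[
\frac{x}{x-x_j}-\frac{a}{a-x_j}=-\frac{(x-a)\,x_j}{(x-x_j)(a-x_j)}
\]
we obtain
\[
(x-a)\,\partial_sg_s(x)=xg_s'(x)-\mu g_s(x)=\sum_{l=0}^n(l-\mu)b_lx^l,
\qquad\mu=\frac{ag_s'(a)}{g_s(a)}.
\]
The right-hand side vanishes at $x=a$. Division by $x-a$ yields, for $s>0$,
\begin{equation}
b_k'(s)=a^{-k-1}\sum_{l>k}(l-\mu)\,b_l(s)\,a^l.
\label{eq:coefficients}
\end{equation}
Suppose that all $b_l(s)$ are positive. The numbers $(l-\mu)b_la^l$ then sum to zero, and are negative for $l<\mu$ and positive for $l>\mu$. Every tail sum in \eqref{eq:coefficients} is therefore nonnegative. So the coefficients are nondecreasing as long as they are all positive, and there is no first time at which one of them vanishes. This proves the claim.

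Finally let $x=1+u$, $\tilde x=1+u^{-1}$ and $y=2+u+u^{-1}$, so that $x+\tilde x=x\tilde x=y$. By \eqref{eq:quadratic} at $s=1$,
\[
(x-x_j)(\tilde x-x_j)=y-x_jy+x_j^2=(1-x_j)(y-y_j).
\]
The product over $j$ is $g_1(x)g_1(\tilde x)=g_1(1)w(y)$. Thus $g=g_1/\sqrt{g_1(1)}$ satisfies \eqref{eq:polynomial}, and \eqref{eq:outside} gives the statement about zeros.
\end{proof}

\begin{remark}[Related constructions]
Up to a translation and a time change, \eqref{eq:flow} is a chordal Loewner equation. The tail sums in \eqref{eq:coefficients} are a discrete form of the zero-bias density of \citet{Goldstein1997}. In combinatorial language \citep{Athanasiadis2018}, the lemma implies that every $\gamma$-positive polynomial $\sum_k\gamma_ku^k(1+u)^{2n-2k}$, $\gamma_k\ge0$, equals $P(u)\,u^nP(1/u)$ for a polynomial $P$ with nonnegative real coefficients.
\end{remark}

\subsection{Zeros of the generalized Gaussian transform}

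Let $\varphi_p$ be the characteristic function of $X_p$, and put
\[
F(z)=\int_0^\infty e^{zx-x^p/p}\dd x,\qquad M(z)=F(z)+F(-z).
\]
For $p>1$ these functions are entire, and
\[
M_p(z):=\E e^{zX_p}=\frac{M((2/p)^{1/p}z)}{M(0)}.
\]
On the imaginary axis this formula holds for all $p>0$. For $p>1$ we also write
\[
\rho=\frac p{p-1},\qquad\omega=e^{2\pi i/p},\qquad I(z)=F(z)-\omega F(\omega z),
\]
\[
B(z)=\sqrt{\frac{2\pi}{p-1}}\;z^{\rho/2-1}e^{z^\rho/\rho},\qquad A=\frac{(p-2)(2p-1)}{24(p-1)}.
\]
Powers are computed with the indicated value of the argument. The following expansions are classical in nature. We derive them in order to fix the sectors and the constant $A$.

\begin{lemma}[Asymptotic expansions]
\label{lem:asymptotics}
The following hold uniformly as $|z|\to\infty$.
\begin{enumerate}
\item For $p>0$ and $|\arg z|\le\pi/2$,
\[
F(-z)=z^{-1}-\Gamma(p)z^{-p-1}+O(|z|^{-2p-1}).
\]
For $p>1$ this extends to closed subsectors of $|\arg z|<\pi/2+\pi/(2p)$. In particular, for every $p>0$ there is $k_p>0$ with
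\begin{equation}
\varphi_p(t)=\bigl(k_p\sin(\pi p/2)+o(1)\bigr)t^{-p-1},\qquad t\to\infty.
\label{eq:decay}
\end{equation}
\item For $p>1$, $F(z)\sim B(z)$ in closed subsectors of $|\rho\arg z|<\pi/2$. In particular, $M_p$ has order $\rho$.
\item For $p>1$ there is $\eta>0$ such that
\[
I(z)=B(z)\bigl(1+Az^{-\rho}+O(|z|^{-2\rho})\bigr),\qquad|\rho\arg z-\pi|\le\pi/2+\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For part~1, rotate the path of integration to a ray on which $|\arg x|<\pi/(2p)$ and $|\arg(zx)|$ stays below a constant smaller than $\pi/2$. On that ray $e^{-x^p/p}=1-x^p/p+O(|x|^{2p})$, and termwise integration gives the expansion. Adding the expansions at $z=\pm it$ gives \eqref{eq:decay}.

For part~2, apply Laplace's method to
\[
F(z)=z^{\rho-1}\int_0^\infty e^{z^\rho(v-v^p/p)}\dd v .
\]
This identity holds for $z>0$, and hence in the sector by continuation.

For part~3, note that $I(z)$ is the integral of $e^{zx-x^p/p}$ inward along $\arg x=2\pi/p$ and outward along $\arg x=0$. Take $z=e^{i\pi/\rho}\xi$ with $\xi>0$, substitute $x=e^{i\pi/p}\xi^{\rho-1}v$, and deform the path to
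\[
|v|^{p-1}=\frac{p\sin\theta}{\sin p\theta},\qquad\theta=\arg v\in(-\pi/p,\pi/p).
\]
This is the contour used for stable densities by \citet{Zolotarev1986}. On it, $\tau=v-v^p/p-1/\rho$ is real, and $\mathrm d\tau/\mathrm dv=1-v^{p-1}$ vanishes only at $v=1$. So $\tau$ increases from $0$ to $\infty$ on each half. Writing $v_\pm(\tau)$ for the upper and lower halves, we get
\[
I(z)=-e^{i\pi/p}\xi^{\rho-1}e^{-\xi^\rho/\rho}\int_0^\infty e^{-\xi^\rho\tau}\bigl(v_+'(\tau)-v_-'(\tau)\bigr)\dd\tau .
\]
The functions $v_\pm$ continue analytically, with polynomial growth, to a thin sector around $(0,\infty)$. Near $0$ they are convergent series in $\sqrt\tau$. On compact intervals the inverse function theorem applies. Near infinity, Rouch\'e's theorem gives $v_\pm\sim e^{\pm i\pi/p}(p\tau)^{1/p}$. Watson's lemma in a sector \citep[Chapter~4]{Olver1974} now gives an expansion in powers of $\xi^{-\rho}=-z^{-\rho}$ for $|\rho\arg\xi|\le\pi/2+\eta$. Its coefficients are the usual saddle-point coefficients. If $h_k$ is the $k$th derivative of $v^p/p-v$ at $1$, the first correction is $5h_3^2/(24h_2^3)-h_4/(8h_2^2)=A$.
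\end{proof}

The zeros of $M$ are symmetric about both axes, so it suffices to describe those in the closed first quadrant.

\begin{lemma}[Location of the zeros]
\label{lem:zeros}
Let $p>1$, $p\ne2$. Then $M$ has infinitely many zeros, and all but finitely many are simple.
\begin{enumerate}
\item If $p$ is not an even integer, the zeros in the closed first quadrant satisfy
\begin{equation}
\rho\arg z-\frac\pi2\sim\rho^2\Bigl(p-\frac12\Bigr)\frac{\log|z|}{|z|^\rho},\qquad|z|\to\infty.
\label{eq:angles}
\end{equation}
\item If $p$ is an even integer, all zeros are purely imaginary. The large ones are $\pm it_n$, $n\ge n_0$, where
\begin{equation}
\frac{\sin(\pi\rho/2)}{\pi\rho}\,t_n^\rho=n-\frac\rho4+\frac\gamma n+O(n^{-2}),
\qquad\gamma=\frac{A\sin^2(\pi\rho/2)}{\pi^2\rho}>0.
\label{eq:even-zeros}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $p$ is not an even integer. Put
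\[
H(z)=\Gamma(p)(e^{i\pi p}-1)z^{-p-1}\ne0,
\]
and take $\eta$ small. For $0\le\rho\arg z\le\pi/2-\eta/2$, Lemma~\ref{lem:asymptotics} gives $M\sim B$. In the part of the quadrant where $\rho\arg z\ge\pi/2+\eta/2$, part~1 of that lemma, applied at $z$ and at $e^{-i\pi}z$, gives $M\sim H$. Neither region contains large zeros.

For $|\rho\arg z-\pi/2|\le\eta$, write $M(z)=I(z)+\omega F(\omega z)+F(-z)$. The point $-\omega z=e^{2\pi i/p-i\pi}z$ has argument close to $-\pi/2+3\pi/(2p)$, which is inside the sector of part~1. Hence
\[
M(z)=B(z)(1+o(1))+H(z)(1+o(1)),
\]
with analytic error terms. In the variable $\zeta=z^\rho/\rho$, the quotient $B/H$ is a constant times $\zeta^{p-1/2}e^\zeta$. So $M(z)=0$ if and only if
\[
\Lambda(\zeta):=\zeta+(p-\tfrac12)\log\zeta+C+o(1)\in2\pi i\mathbb Z,
\]
where $C$ is a constant and $\Lambda$ is analytic. Cauchy's estimate gives $\Lambda'\to1$ for $|\arg\zeta-\pi/2|\le\eta/2$, so large zeros are simple. Rouch\'e's theorem gives a zero near $\zeta=2\pi in-(p-\frac12)\log(2\pi in)-C$ for every large $n$. At any zero, $\Repart\zeta=-(p-\frac12)\log|\zeta|+O(1)$, which implies \eqref{eq:angles}.

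Now let $p\ge4$ be even. \citet{Polya1923} proved that the Fourier transform of $e^{-x^p}$ has only real zeros, so the zeros of $M$ are imaginary. Since $\omega^{p/2}=-1$, telescoping gives
\[
M(it)=\sum_{j=0}^{p/2-1}\omega^jI(\omega^jit).
\]
For $t>0$, the angles $\rho\arg(\omega^jit)-\pi$ are equally spaced from $-(\pi-\pi\rho/2)$ to $\pi-\pi\rho/2$, and so lie in $(-\pi/2,\pi/2)$. By part~3 of Lemma~\ref{lem:asymptotics}, the intermediate terms are exponentially smaller than the first, uniformly for $t$ in a thin sector. For real $t$ the last term is the conjugate of the first.

Let $U(t)$ be the first term plus half the sum of the intermediate terms. For large $t>0$ we have $M(it)=2|U(t)|\cos\Theta(t)$, where
\[
\Theta(t)=\arg U(t)=\frac{\sin(\pi\rho/2)}{\rho}t^\rho+\frac{\pi\rho}4-\frac\pi2-A\sin(\pi\rho/2)\,t^{-\rho}+O(t^{-2\rho}).
\]
Cauchy's estimate for the error in $\log U$ shows that $\Theta'(t)>0$ for large $t$. The large zeros are therefore simple and are given by $\Theta(t_n)=\pi(n-\frac12)$. This is \eqref{eq:even-zeros}.
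\end{proof}

\begin{lemma}[Few zeros survive a dilation]
\label{lem:dilation}
Let $p>1$, $p\ne2$, and $c\in\R\setminus\{0,1,-1\}$. The number of $z$ with $|z|\le R$ and $M_p(z)=M_p(cz)=0$ is bounded in $R$ if $p$ is not an even integer, and is $O(R^{\rho/2})$ if $p$ is an even integer.
\end{lemma}

\begin{proof}
We may take $c>0$ and work with $M$. In the first case $z$ and $cz$ have the same argument, so infinitely many common zeros would give $c^{-\rho}=1$ in \eqref{eq:angles}.

Let $p$ be even and put $\lambda=c^\rho$. By \eqref{eq:even-zeros}, a solution of $t_m=ct_n$ satisfies
\begin{equation}
m=\lambda n+\frac{\rho(1-\lambda)}4+\frac\delta n+O(n^{-2}),\qquad\delta=\gamma(\lambda-\lambda^{-1})\ne0.
\label{eq:lattice}
\end{equation}
Suppose that there are $K\ge3$ solutions with $N\le n\le2N$. For two of them, the values of $n$ differ by some $k$ with $1\le k\le N/(K-1)$. Let $l$ be the corresponding difference of the values of $m$. Then \eqref{eq:lattice} gives $\lambda-l/k=O(N^{-2})$. Using \eqref{eq:lattice} again, the integer $km-ln$ varies by $O(k/N)=O(1/K)$ over all $K$ solutions. Once $K$ exceeds a fixed constant, this integer must be the same for all of them.

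It follows that $\delta/n$ agrees with an affine function of $n$, up to $O(N^{-2})$, at all $K$ solutions. Take the second divided difference at the first, a middle and the last solution. These are at mutual distance at least $(K-2)/2$, so
\[
\frac{|\delta|}{8N^3}\le\frac{|\delta|}{n_1n_2n_3}=O(N^{-2}K^{-2}).
\]
Thus $K=O(\sqrt N)$. Summing over dyadic blocks and using $n\asymp t_n^\rho$ completes the proof.
\end{proof}

\section{The factorization theorem}
\label{sec:theorem}

\begin{theorem}[Factorization of normal scale mixtures]
\label{thm:main}
Let $X=\sqrt TZ$ be a normal scale mixture, with characteristic function $\varphi(t)=\E e^{-Tt^2/2}$. Then there are i.i.d.\ real variables $Y,Y'$ such that
\[
X\eqd Y-Y'.
\]
They can be chosen nonnegative if and only if
\begin{equation}
\int_\R\frac{\log\varphi(t)}{1+t^2}\dd t>-\infty.
\label{eq:log-integral}
\end{equation}
Under \eqref{eq:log-integral}, the outer factor of $\varphi$ is completely monotone, and one may take
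\[
\E e^{-zY}=\Out[\varphi](z)=\exp\left(\frac1\pi\int_0^\infty\frac{z\log\varphi(t)}{z^2+t^2}\dd t\right),\qquad z>0.
\]
\end{theorem}

\begin{proof}
Assume first that $\Prob(T=0)=\epsilon>0$. For $h>0$ put
\[
N_h=\bigl\lfloor2h^{-2}\min(T,1/h)\bigr\rfloor,\qquad w_h(y)=\E(y/4)^{N_h}.
\]
The polynomial $w_h$ has nonnegative coefficients, $w_h(0)\ge\epsilon$ and $w_h(4)=1$. Let $g_h$ be given by Lemma~\ref{lem:polynomial}, and set
\[
G_h(z)=g_h(1+e^{-hz}).
\]
This is a combination of the functions $e^{-khz}$, $k\ge0$, with nonnegative coefficients. So it is completely monotone. By \eqref{eq:polynomial},
\[
|G_h(it)|^2=w_h(2+2\cos ht)=\E\cos^{2N_h}(ht/2)=:\varphi^{(h)}(t).
\]
Since $g_h(1+u)$ has no zero in the closed unit disc, $\log|G_h|$ is bounded and harmonic on $\Repart z\ge0$. It is therefore the Poisson integral of its boundary values, which means that
\[
G_h(z)=\Out[\varphi^{(h)}](z),\qquad z>0.
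\]
As $h\downarrow0$ we have $h^2N_h\to2T$, so $\varphi^{(h)}\to\varphi$ pointwise. Also $\epsilon\le\varphi^{(h)}\le1$. Dominated convergence in \eqref{eq:outer} gives $G_h(z)\to\Out[\varphi](z)$ for $z>0$. A finite pointwise limit of completely monotone functions is completely monotone, so $\Out[\varphi]$ is completely monotone.

For general $T$ and $0<\epsilon<1$, put $\psi_\epsilon=\epsilon+(1-\epsilon)\varphi$. This is the characteristic function of a normal scale mixture of the kind just treated, and $\psi_\epsilon\downarrow\varphi$ as $\epsilon\downarrow0$.

Suppose that \eqref{eq:log-integral} holds. By monotone convergence, $\Out[\psi_\epsilon]\to\Out[\varphi]$ on $(0,\infty)$, so $\Out[\varphi]$ is completely monotone. The function $\varphi$ is positive and continuous with $\varphi(0)=1$, so $\Out[\varphi](0+)=1$. By Bernstein's theorem, $\Out[\varphi](z)=\E e^{-zY}$ for some random variable $Y\ge0$. This identity extends analytically to $\Repart z>0$. Letting $\Repart z\downarrow0$ gives
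\[
|\E e^{-itY}|^2=\varphi(t),\qquad t\in\R,
\]
that is, $X\eqd Y-Y'$.

Conversely, if $X\eqd Y-Y'$ with $Y\ge0$, then $\E e^{-zY}$ is a nonzero bounded analytic function in the right half-plane with boundary modulus $\sqrt\varphi$. Hence \eqref{eq:log-integral} holds.

Finally, drop the assumption \eqref{eq:log-integral}. Each $\psi_\epsilon$ satisfies it, and so is the characteristic function of a symmetrization. Lemma~\ref{lem:closure} shows that $X$ is a symmetrization.
\end{proof}

\begin{corollary}[The exact range of base laws]
\label{cor:base}
For $q>0$ the following are equivalent: $X_q$ is a symmetrization; $VX_q$ is a symmetrization for every independent $V\ge0$; and $q\le2$. For $q<2$, one has $X_q\eqd Y-Y'$ with $Y,Y'$ i.i.d.\ and nonnegative.
\end{corollary}

\begin{proof}
For $q\le2$, the variable $X_q$ is a normal scale mixture \citep{West1987,Salazar2026}, and hence so is $VX_q$. Theorem~\ref{thm:main} applies. For $q<2$, \eqref{eq:decay} gives \eqref{eq:log-integral}.

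If $X_q$ is a symmetrization, then $\varphi_q\ge0$. By Fourier inversion, $e^{-|x|^q/2}$ is then a characteristic function. For $q>2$ it equals $1+o(x^2)$ at the origin without being constant, which is impossible.
\end{proof}

\begin{corollary}[Brownian motion with drift at an independent time]
Let $\mu\in\R$, and let $T\ge0$ be independent of $Z$ with $\Prob(T>0)>0$. Then $\mu T+\sqrt TZ\eqd Y_1-Y_2$ for independent nondegenerate $Y_1,Y_2$. If also $\Prob(T=0)>0$, both can be chosen nonnegative.
\end{corollary}

\begin{proof}
Let $\widetilde T$ have law proportional to $e^{-\mu^2s/2}\Prob(T\in\mathrm ds)$. The law of $\mu T+\sqrt TZ$ is obtained from that of $\widetilde T^{1/2}Z$ by multiplying by $e^{\mu x}$ and normalizing. Write $\widetilde T^{1/2}Z\eqd Y-Y'$. Then $\E e^{\mu Y}\,\E e^{-\mu Y}<\infty$. Take for $Y_1$ and $Y_2$ the tilts of $Y$ by $e^{\mu y}$ and $e^{-\mu y}$. If $T$ has an atom at zero, so does $\widetilde T$, and \eqref{eq:log-integral} holds.
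\end{proof}

The same positivity has a meaning in prediction theory. Let $\nu\ne0$ be a finite measure on $(0,\infty)$. The covariance $C(x)=\int e^{-sx^2}\nu(\mathrm ds)$ has the integrable spectral density
\[
S(t)=\int\sqrt{\pi/s}\;e^{-t^2/(4s)}\,\nu(\mathrm ds).
\]
A stationary process with this covariance is purely nondeterministic exactly when $\int(1+t^2)^{-1}\log S(t)\dd t>-\infty$. It is then a moving average of its own innovations. The canonical kernel $k\in L^2(0,\infty)$ of this moving average has Laplace transform $\Out[S]$, and $C(x)=\int_0^\infty k(y)k(y+|x|)\dd y$ \citep{Dym1976}.

\begin{corollary}[Nonnegative canonical kernels]
If $C(x)=\int e^{-sx^2}\nu(\mathrm ds)$ is the covariance of a purely nondeterministic stationary process, then $k\ge0$ almost everywhere. This applies to $C(x)=e^{-|x|^p}$ for $0<p<2$.
\end{corollary}

\begin{proof}
Let $S_n$ be defined like $S$, with $\nu$ restricted to $(1/n,\infty)$. For $\epsilon>0$, the function $\epsilon+S_n$ is a positive multiple of the characteristic function of a normal scale mixture. So $\Out[\epsilon+S_n]$ is completely monotone. Let $n\to\infty$ and then $\epsilon\downarrow0$. By monotone convergence, $\Out[S]$ is completely monotone. Uniqueness of Laplace transforms gives $k\ge0$. The last assertion follows from \eqref{eq:decay}.
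\end{proof}

\section{Consequences and benchmark cases}
\label{sec:consequences}

\subsection{Linear forms with a generalized Gaussian law}

For $p\le1$ and for $p=2$, self-decomposability supplies many solutions of \eqref{eq:linear}. For every other shape, the only possible form is the one found in Corollary~\ref{cor:base}.

\begin{theorem}[Classification of linear representations]
\label{thm:linear}
Let $p>1$, $p\ne2$, and let $(a_j)$ be a finite or infinite sequence of nonzero real numbers with at least two terms. There are i.i.d.\ variables $\varepsilon_j$ for which $\sum_ja_j\varepsilon_j$ converges almost surely and has the law of $X_p$ if and only if
\[
p<2\qquad\text{and}\qquad(a_j)=(a,-a)\ \text{ for some }a\ne0 .
\]
\end{theorem}

\begin{proof}
Sufficiency is Corollary~\ref{cor:base}. For necessity, let $G(z)=\E e^{z\varepsilon_1}$ and $R_n=\sum_{j>n}a_j\varepsilon_j$. Independence gives
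\begin{equation}
M_p(z)=\E e^{zR_n}\prod_{j\le n}G(a_jz)
\label{eq:product}
\end{equation}
for real $z$. All the factors are therefore entire, and \eqref{eq:product} holds on $\C$.

For real $z$, Fatou's lemma bounds both $\E e^{zR_n}$ and the finite product away from zero as $n\to\infty$. Hence both are bounded above. Uniform integrability then gives $\E e^{zR_n}\to1$ for every complex $z$. Consequently, the zeros of $M_p$ are exactly the points $\zeta/a_j$ with $G(\zeta)=0$, and multiplicities add.

Suppose that $p$ is not an even integer. By \eqref{eq:angles}, each line through the origin contains only finitely many zeros of $M_p$. Since $M_p$ has infinitely many zeros, so does $G$. For each zero $\zeta$ of $G$, both $\zeta/a_i$ and $\zeta/a_j$ are zeros of $M_p$. Lemma~\ref{lem:dilation} forces $|a_i|=|a_j|$. If $a_i=a_j$ for some $i\ne j$, then $M_p$ has infinitely many multiple zeros, contrary to Lemma~\ref{lem:zeros}. Thus there are exactly two coefficients, and they are opposite. Corollary~\ref{cor:base} gives $p<2$.

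Suppose now that $p\ge4$ is even, so that $\rho<2$. The zeros of $G$ are purely imaginary and closed under conjugation, so they come in pairs $\pm\zeta$. If $|a_1|=|a_2|$, each of them produces a multiple zero of $M_p$, and there are only finitely many. If $|a_1|\ne|a_2|$, Lemma~\ref{lem:dilation} applies. In both cases $G$ has $O(R^{\rho/2})$ zeros in $|z|\le R$. This count includes multiplicities, because the large zeros are simple.

Jensen's inequality in \eqref{eq:product} gives $G(a_1x)\le M_p(x)e^{-x\E R_1}$ for real $x$, so $G$ has order at most $\rho$. Thus $G(z)G(-z)$ is an entire function of $z^2$ of order less than one. By Hadamard's theorem and the count of zeros, its order as a function of $z$ is at most $\rho/2<1$. But it is the moment generating function of the nondegenerate symmetric variable $\varepsilon_1-\varepsilon_2$, so it grows at least exponentially on the real axis. This is a contradiction.
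\end{proof}

In particular, consider a stationary linear process with i.i.d.\ innovations and marginal law $X_p$. For $p>2$ it must be an i.i.d.\ sequence. For $1<p<2$ it is either i.i.d.\ or of the form $Y_n-Y_{n-k}$ with $(Y_n)$ i.i.d., and the second possibility does occur.

\subsection{The convolution order}

\begin{theorem}[Additive decompositions within the family]
\label{thm:order}
Let $p,q,c\in(0,\infty)$. There is a variable $W$, independent of $X_q$, with $cX_p\eqd X_q+W$ if and only if $p=q$ and one of the following holds:
\begin{enumerate}
\item $c=1$;
\item $c>1$ and $p\in(0,1]\cup\{2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is the self-decomposability result of \citet{Dytso2018}. We recall a short argument for $p\le1$. Here $X_p\eqd\sqrt TZ$, where $T$ is a multiple of a power-biased reciprocal of a positive $(p/2)$-stable variable. Positive stable densities of index at most $1/2$ are hyperbolically completely monotone \citep{Bosch2016}. This property survives inversion and power-biasing, and it implies self-decomposability \citep{Bondesson1992}. So $c^2T\eqd T+T'$ for an independent $T'\ge0$, and one may take $W\eqd\sqrt{T'}Z$.

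For necessity, choose $K$ with $\Prob(|W|\le K)\ge1/2$. Then
\[
\Prob(|cX_p|>x-K)\ge\tfrac12\Prob(|X_q|>x).
\]
Since $\log\Prob(|X_r|>x)\sim-x^r/2$, we get $p\le q$, and $c\ge1$ if $p=q$. When $p>1$, the variable $W$ has an entire moment generating function and $M_p(cz)=M_q(z)\E e^{zW}$. Hence
\begin{equation}
M_q(z)=0\quad\Longrightarrow\quad M_p(cz)=0.
\label{eq:inclusion}
\end{equation}

Let $p=q>1$ and $p\ne2$. The function $M_p$ has infinitely many zeros, and for even $p$ the number in $|z|\le R$ is of order $R^\rho$. So \eqref{eq:inclusion} and Lemma~\ref{lem:dilation} force $c=1$.

It remains to exclude $p<q$. If $p$ is not an even integer, then \eqref{eq:decay} contradicts $|\varphi_p(ct)|\le|\varphi_q(t)|$. If $p=2$, then $M_p$ has no zeros while $M_q$ has some, which contradicts \eqref{eq:inclusion}.

Let $p\ge4$ be even. By \eqref{eq:inclusion}, all zeros of $M_q$ are imaginary. By \eqref{eq:angles}, $q$ must be even too. Write $\rho_p,\rho_q$ for the conjugate exponents, so that $\sigma=\rho_p/\rho_q\in(1,4/3)$. For every large $n$, the dilation in \eqref{eq:inclusion} sends the zero of $M_q$ with index $n$ to a zero of $M_p$ with some index $m(n)$. By \eqref{eq:even-zeros}, there is $\lambda>0$ with
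\[
m(n)=\lambda\Bigl(n-\frac{\rho_q}4\Bigr)^{\sigma}+\frac{\rho_p}4+o(1).
\]
Since $\sigma<2$, the integers $m(n+1)-2m(n)+m(n-1)$ tend to zero, and so vanish eventually. Thus $m(n)$ is eventually affine in $n$. This contradicts $\sigma>1$.
\end{proof}

The range $2<p\le q$, $c>1$, of Theorem~\ref{thm:order} is the conjecture of \citet{Dytso2018}.

\subsection{Benchmark cases}

\begin{example}[From the Laplace law to the Gaussian law]
For $p=1$ we have $\varphi_1(t)=(1+4t^2)^{-1}$ and $\Out[\varphi_1](z)=(1+2z)^{-1}$. Theorem~\ref{thm:main} returns the familiar representation of the Laplace law as a difference of exponentials. For $1<p<2$, the variable $X_p$ is still a difference of two nonnegative i.i.d.\ variables, although by Theorem~\ref{thm:linear} it is not a sum of two i.i.d.\ variables. At $p=2$, condition \eqref{eq:log-integral} fails and no nonnegative factor exists.
\end{example}

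\begin{example}[A lattice factorization]
For $w(y)=1+3y^2$, Lemma~\ref{lem:polynomial} gives $g(x)=1+x+x^2$. Identity \eqref{eq:polynomial} becomes
\[
3u^{-2}+12u^{-1}+19+12u+3u^2=(3+3u+u^2)(3+3u^{-1}+u^{-2}).
\]
After division by $49$, the left side is the generating function of a lazy random walk stopped at an independent time equal to $0$ or $2$. The factor $Y$ takes the values $0,1,2$ with probabilities $3/7,3/7,1/7$.
\end{example}

\begin{example}[Failure in dimension two]
The normal scale mixture $\frac12\delta_0+\frac12N(0,I_2)$ on $\R^2$ is not a symmetrization. Otherwise
\[
\tfrac12\bigl(1+e^{(z_1^2+z_2^2)/2}\bigr)=G(z)G(-z)
\]
for an entire function $G$ on $\C^2$. The left side vanishes on the curve $z(s)=\sqrt{2\pi i}\,(\cos s,\sin s)$, $s\in\C$, so one of the two factors vanishes identically there. Since $-z(s)=z(s+\pi)$, both do. The gradient of the product then vanishes on the curve, while the gradient of the left side does not. So Theorem~\ref{thm:main} is specific to the real line.
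\end{example}

\section{Conclusion}
\label{sec:conclusion}

On the real line, a multiplicative decomposition with a Gaussian factor always yields an additive one:
\[
X\eqd\sqrt TZ\quad\Longrightarrow\quad X\eqd Y-Y',\qquad Y,Y'\text{ i.i.d.}
\]
When the logarithmic integral \eqref{eq:log-integral} converges, the outer factor gives an explicit nonnegative $Y$. For generalized Gaussian laws with $1<p<2$, the difference is the only nontrivial linear form in i.i.d.\ variables that produces the law. For $p>2$ there is none. The family is totally ordered by scale mixing, but no two different shapes are comparable by convolution, at any scales.

Three questions are left open. First, we have not described all the laws $Y$ with $Y-Y'\eqd X_p$. Second, for $p>2$ we have not decided whether $X_p$ is a sum of two nondegenerate independent variables with unrelated laws. Third, it would be interesting to know which L\'evy processes, besides Brownian motion with drift and the processes subordinate to it, have positive Wiener--Hopf factors at every independent time with an atom at zero.

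\section*{Acknowledgements}

The additive problem is due to Dytso, Bustin, Poor and Shamai. Salazar's solution of its multiplicative counterpart prompted this work.

\end{document}
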